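# L-BFGS-B CAN FAIL TO IDENTIFY THE ACTIVE SET IN CONVEX OPTIMIZATION WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region methods of Conn, Gould, and Toint find the bounds active at a nondegenerate solution in finitely many iterations. It is shown that this property does not extend to L-BFGS-B, which combines the same generalized Cauchy point with a line search. For each memory size, convex problems with three variables and one bound are constructed on which L-BFGS-B, run in exact arithmetic with its standard line search from a suitable starting point, converges to the unique and strictly complementary solution without ever reaching the bound. The objective can be chosen strongly convex with Lipschitz gradient, or else strictly convex and $C^\infty$. For objectives that are both strongly convex and $C^\infty$, the identification time cannot be bounded in terms of bounds on the Hessian eigenvalues, the multiplier, and the initial error.

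**Key words.** active set identification, limited memory methods, line search, optimization with bounds

**AMS(MOS) subject classifications.** primary 65K05; secondary 90C30, 90C53

This note examines whether the trust region can be replaced by a line search in the identification theorem of Conn, Gould, and Toint [6], [7, Theorem 14]. As in those papers, $I(x)$ is the set of bounds active at $x$, and $x_k^C$ is the generalized Cauchy point. The theorem concerns methods whose trial point $\bar x_k$ satisfies

$$I(x_k^C)\subseteq I(\bar x_k), \tag{1}$$

which is condition (155) of [6]. It applies in particular when the objective is $C^2$ with compact level sets, the model Hessians are bounded, and strict complementarity holds. It then gives $I(x_k)=I(x_*)$ for large $k$. The delicate point is that the trial points on the correct face might all be rejected. The correction [7] was written to exclude this possibility.

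We show that exactly this can happen in L-BFGS-B [5], [17], [12], a widely used method that retains both the Cauchy point and (1).

Identification results for trust region methods were extended in [4] and [11], a general characterization is given in [3], and a limited memory trust region method with finite identification is described in [16]. For gradient projection with steplength $1/L$ on a $\mu$-strongly convex function with $L$-Lipschitz gradient, Nutini, Schmidt, and Hare [14] bound the time needed to reach the active bounds by $(L/\mu)\log(2L\|x_0-x_*\|/\delta)$, where $\delta$ is the smallest multiplier. It is well known that a shortened step need not reach the face containing the trial point; see [10] for identification with unit steps. The question is whether the matrices and the line search of L-BFGS-B can shorten every step on a convex problem. We know of no earlier answer. The known counterexamples for BFGS-type methods in [8] and [9] concern a different matter, the failure of unconstrained iterations to converge.

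**1. The algorithm and the results.** Norms are Euclidean, $P$ is the projection onto the feasible box, and

$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k .$$

Fix a memory size $m\ge1$ and set $B_0=I$. For $k\ge1$, the matrix $B_k$ is obtained from $\theta_kI$, where $\theta_k=\|y_{k-1}\|^2/y_{k-1}^Ts_{k-1}$, by the updates

$$B\leftarrow B-\frac{Bs_is_i^TB}{s_i^TBs_i}+\frac{y_iy_i^T}{y_i^Ts_i},\qquad i=\max(0,k-m),\dots,k-1 . \tag{2}$$

Pairs with $y_i^Ts_i\le0$ would be discarded, but none will occur. Thus $B_k$ is positive definite and $B_ks_{k-1}=y_{k-1}$. The model is

$$Q_k(x)=f(x_k)+g_k^T(x-x_k)+\tfrac12(x-x_k)^TB_k(x-x_k),$$

and an iteration of L-BFGS-B is as follows.

*Step 1.* Find the first local minimizer $x_k^C$ of $Q_k$ along the path $P[x_k-\tau g_k]$, $\tau\ge0$.

*Step 2.* Minimize $Q_k$ over the variables that are free at $x_k^C$, holding the others at their bounds. Call the result $\bar x_k$ and set $d_k=\bar x_k-x_k$.

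*Step 3.* Find $\alpha_k$ by a line search on $\phi(\alpha)=f(x_k+\alpha d_k)$, and set $x_{k+1}=x_k+\alpha_kd_k$.

The versions in [17] and [12] differ in how they restore feasibility when the minimizer in Step 2 is infeasible. This will not occur in our examples. We use only three properties of the line search.

**(LS.1)** The first trial is $\alpha=1$. For $k=0$, this is required only if $\|d_0\|\le1$.

**(LS.2)** If $\phi(1)>\phi(0)$, and $\phi(0),\phi'(0),\phi(1),\phi'(1)$ are the values and slopes of a quadratic, then the second trial is the minimizer of that quadratic.

**(LS.3)** A trial is accepted if $\phi(\alpha)\le\phi(0)+\frac12\alpha\phi'(0)$ and $|\phi'(\alpha)|\le0.9\,|\phi'(0)|$.

The routine of Moré and Thuente [13], as called in [17] and [12], has these properties. Its curvature parameter is $0.9$, and its sufficient decrease test is weaker than that in (LS.3). After an increase in $\phi$, it tries either the minimizer of a cubic interpolant or the average of that point and the minimizer of a quadratic interpolant. These coincide in the situation of (LS.2).

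Throughout, the algorithm is run in exact arithmetic and without a stopping test. We first note that the Cauchy point causes no difficulty.

LEMMA 1. *Let $[g_k]_j>0$, and let $r$ be the distance from $[x_k]_j$ to its lower bound. If $r\|B_k\|\|g_k\|<[g_k]_j^2$, then this bound is active at $x_k^C$. The analogous statement holds for upper bounds.*

*Proof.* For $0\le\tau<r/[g_k]_j$, the right derivative of the path is $-\tilde g$, where $\tilde g$ is $g_k$ with some components other than the $j$th replaced by zero. The right derivative of the model along the path is therefore at most

$$-\|\tilde g\|^2+\tau\|\tilde g\|\|B_k\|\|g_k\|\le-\|\tilde g\|\big([g_k]_j-\tau\|B_k\|\|g_k\|\big)<0. \qquad\square$$

Hence, if $\{B_k\}$ is bounded and $x_k$ tends to a strictly complementary solution $x_*$, then $I(x_*)\subseteq I(x_k^C)$ for large $k$. Each later iteration multiplies the distance to each of these bounds by $1-\alpha_k$. Identification can therefore fail only if $\alpha_k<1$ for all large $k$.

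Our examples have the form

$$\min f(x)\quad\text{subject to}\quad r\ge0,\qquad x=(r,t,w)\in\mathbf R^3 . \tag{3}$$

THEOREM 2. *For every $m\ge1$, there are a function $f$ and a feasible point $x_0$ for which L-BFGS-B with memory $m$ and any line search satisfying* (LS.1)–(LS.3) *behaves as follows on* (3).

(i) *The iterates converge to the unique solution $x_*=0$, whose multiplier lies in $[1,2]$.*

(ii) *The matrices $B_k$ are positive definite and uniformly bounded.*

(iii) *For every $k$, $I(x_k^C)=I(\bar x_k)=I(x_*)$, but $f(\bar x_k)>f(x_k)$, and the second trial is accepted.*

(iv) *The set $I(x_k)$ is empty for every $k$.*

*The function can be chosen to have either one of the following properties:*

(a) *$f$ is strongly convex and $\nabla f$ is Lipschitz continuous;*

(b) *$f$ is strictly convex and $C^\infty$, and has compact level sets.*

In case (b), the theorem of [7] guarantees identification for trust region methods with bounded matrices on the same problem. In case (a), the bound of [14] applies to gradient projection. The next result shows that no such bound exists for L-BFGS-B, even on smooth problems.

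THEOREM 3. *For every $m\ge1$, there are constants $0<\mu<L$ and a feasible point $x_0$ with the following property. For every $N$, there is a $C^\infty$ function $f$ with $\mu I\preceq\nabla^2f\preceq LI$ such that* (3) *has the solution $x_*=0$ with multiplier in $[1,2]$, while L-BFGS-B with memory $m$ and* (LS.1)–(LS.3) *has $I(x_k)=\emptyset$ for all $k\le N$.*

The idea is to make the free variables $(t,w)$ zigzag down a narrow valley, so that each unit step climbs one of its sides. The derivative with respect to $r$ enters the scaling factor $\theta_k$, and we use it to keep the iterates exactly on the zigzag.

**2. The iterates.** Put $G_k=\eta^k/9$. The number $\eta$ and a sequence of lengths $h_k$ are chosen according to the case of Theorem 2:

$$\text{(a)}\quad \eta=\tfrac89,\qquad h_k=\tfrac49G_k\ \ (k\text{ even}),\qquad h_k=\tfrac19G_k\ \ (k\text{ odd}); \tag{4}$$

$$\text{(b)}\quad \eta=\tfrac34,\qquad h_k=\frac{K^2}{27(k+K)^2}. \tag{5}$$

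Here $K\ge100$ is an absolute constant that will be fixed in §3. Define

$$t_k=\sum_{j\ge k}h_j,\qquad \omega_k=\sum_{j\ge k}(-1)^jh_j,\qquad a_0=\frac{h_0}{G_0},\qquad a_k=\frac{(1-\eta)h_k}{\eta h_{k-1}}\quad(k\ge1).$$

The $a_k$ are the intended steplengths. In case (a), $a_k=\frac49$ for even $k$ and $a_k=\frac1{36}$ for odd $k$. In case (b), $0.98\le h_{k+1}/h_k\le1$ and $0.98/3\le a_k\le\frac13$. In both cases,

$$h_i\le4h_k\ \ (i\ge k),\qquad |\omega_k|\le36h_k,\qquad \frac{G_k}{h_k}\le9,\qquad \frac14\le\frac{G_{k+1}/h_{k+1}}{G_k/h_k}\le4, \tag{6}$$

and

$$\prod_{j<k}(1-0.99a_j)\le3\,\frac{G_kh_k}{G_0h_0}. \tag{7}$$

To check (7) in case (a), bound the product by $0.56^{\lceil k/2\rceil}$ and use $0.56<\min(\eta^4,\frac34\eta^2)$. In case (b), each factor is less than $0.68$, whereas $G_{j+1}h_{j+1}/(G_jh_j)>0.73$.

Let $\varepsilon>0$ be a small parameter. In §§2 and 3, the constants implied by $O(\cdot)$ depend only on $m$.

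LEMMA 4. *If $\varepsilon$ is sufficiently small, depending on $m$, there are sequences*

$$x_k=(r_k,\ t_k,\ \varepsilon\omega_k),\qquad g_k=(p_k,\ G_k,\ (-1)^k\varepsilon G_k) \tag{8}$$

*and $\alpha_k=a_k+O(\varepsilon)$ such that*

$$0.99a_k\le\alpha_k<\tfrac12,\qquad 0<r_k\le\varepsilon^2G_kh_k,\qquad p_0=2,\qquad 0\le p_k-p_{k+1}\le G_k, \tag{9}$$

*and the following holds. The differences of the sequences* (8) *satisfy $y_k^Ts_k>0$. If $B_k$ is formed from them, the eigenvalues of $(h_k/G_k)B_k$ lie between two positive constants. Steps 1 and 2 make the bound active at $x_k^C$ and give*

$$d_k=-\Big(r_k,\ \frac{h_k}{\alpha_k},\ (-1)^k\varepsilon\frac{h_k}{\alpha_k}\Big),\qquad x_{k+1}=x_k+\alpha_kd_k . \tag{10}$$

*Proof.* Set $r_0=\varepsilon^2G_0h_0/3$ and $r_{k+1}=(1-\alpha_k)r_k$. By (7), the bound on $r_k$ in (9) follows from the bounds on $\alpha_0,\dots,\alpha_{k-1}$. Since $\sum_kG_k\le1$, (9) also gives $1\le p_k\le2$.

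For $k=0$, Lemma 1 applies, and $B_0=I$ gives $d_0=-(r_0,G_0,\varepsilon G_0)$. Thus (10) holds with $\alpha_0=a_0$.

Now let $k\ge1$, and suppose that $p_i$ and $\alpha_i$ have been chosen for $i<k$. This determines $x_k$. Write $p_{i+1}=p_i-\rho_iG_i$. We must choose $\rho=\rho_{k-1}\in[0,1]$.

The update (2) is unchanged when both vectors of a pair are multiplied by the same nonzero scalar, and multiplying all the $y_i$ by a positive scalar multiplies $B_k$ by that scalar. Hence $B_k=(G_{k-1}/h_{k-1})\hat B$, where $\hat B=(b_{ij})$ is the limited memory matrix for the pairs

$$\hat s_i=(\beta_i,\ 1,\ (-1)^i\varepsilon),\qquad \hat y_i=\gamma_i\,(\rho_i,\ 1-\eta,\ (-1)^i(1+\eta)\varepsilon). \tag{11}$$

Here

$$\beta_i=\frac{\alpha_ir_i}{h_i}\in[0,\varepsilon^2],\qquad \gamma_i=\frac{G_i/h_i}{G_{k-1}/h_{k-1}}\in[4^{-m},4^m].$$

Regard $\varepsilon,\beta_i,\rho_i\in[0,1]$ and $\gamma_i\in[4^{-m},4^m]$ as independent parameters. On this compact set, $\hat y_i^T\hat s_i\ge4^{-m}(1-\eta)$. Thus $\hat B$ is a smooth, positive definite function of the parameters. There are finitely many possibilities for the number of pairs and the parity of $k$. Consequently, uniformly in $k$, the eigenvalues of $\hat B$ lie between positive constants, and replacing $\varepsilon$ and all the $\beta_i$ by zero changes $\hat B$ by $O(\varepsilon)$.

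After this replacement, all the pairs are orthogonal to $(0,0,1)$. That vector therefore remains an eigenvector through every update, with eigenvalue equal to the initial scaling factor

$$\vartheta(\rho)=1-\eta+\frac{\rho^2}{1-\eta}.$$

The last secant equation then also gives $1-\eta$ for the second diagonal entry. Returning to the actual parameters, we obtain

$$b_{22}=1-\eta+O(\varepsilon),\qquad b_{33}=\vartheta(\rho)+O(\varepsilon). \tag{12}$$

Put $\varsigma=(-1)^k$. The third row of $\hat B\hat s_{k-1}=\hat y_{k-1}$ reads

$$\beta_{k-1}b_{13}+b_{23}-\varsigma\varepsilon b_{33}=-\varsigma(1+\eta)\varepsilon,$$

whence

$$b_{23}=\varsigma\varepsilon\,(\vartheta(\rho)-1-\eta)+O(\varepsilon^2). \tag{13}$$

For every $\rho\in[0,1]$, we have $r_k\|B_k\|=O(\varepsilon^2)$, $p_k\ge1$, and $\|g_k\|\le3$. By Lemma 1, the bound is active at $x_k^C$. Thus $d_k$ is the unique vector with first component $-r_k$ for which the last two components of $B_kd_k+g_k$ vanish. It equals $-(r_k,Dh_{k-1},\varsigma\varepsilon Dh_{k-1})$ if and only if

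$$\beta b_{12}+D(b_{22}+\varsigma\varepsilon b_{23})=\eta, \tag{14}$$

$$\beta b_{13}+D(b_{23}+\varsigma\varepsilon b_{33})-\varsigma\varepsilon\eta=0, \tag{15}$$

where $\beta=r_k/h_{k-1}\le\varepsilon^2$.

Equation (14) defines $D$ as a continuous function of $\rho$, with $D=\eta/(1-\eta)+O(\varepsilon)$. By (12) and (13), the left side of (15), divided by $\varsigma\varepsilon$, is then a continuous function of $\rho$ of the form

$$\frac{2\eta}{1-\eta}\,(\vartheta(\rho)-1)+O(\varepsilon). \tag{16}$$

Since $\vartheta(0)\le\frac14$ and $\vartheta(1)>4$, this function changes sign on $[0,1]$ when $\varepsilon$ is small. Choose $\rho$ to be a zero, and set

$$\alpha_k=\frac{h_k}{Dh_{k-1}}=a_k+O(\varepsilon).$$

Then (9) and (10) hold. All restrictions on $\varepsilon$ are independent of $k$, so the induction is complete. □

The proof also gives $y_k^Ts_k=(1-\eta+O(\varepsilon))|g_k^Ts_k|$ and, by (16), $\theta_{k+1}=(1+O(\varepsilon))G_k/h_k\le10$. Hence no pair would be discarded by a safeguard comparing $y_k^Ts_k$ with machine precision times $|g_k^Ts_k|$ or $\|y_k\|^2$.

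**3. The trial points.** We next prescribe the remaining information seen by the line search. Put $\bar x_k=x_k+d_k$ and $e_k=-g_k^Td_k$. From (8)–(10),

$$\alpha_ke_k=(1+O(\varepsilon^2))G_kh_k,\qquad -\alpha_kg_{k+1}^Td_k=(\eta+O(\varepsilon^2))G_kh_k . \tag{17}$$

Define

$$f_k=\frac{1+\eta}2\sum_{j\ge k}G_jh_j,\qquad \bar f_k=f_k+e_k\Big(\frac1{2\alpha_k}-1\Big), \tag{18}$$

and

$$\bar g_k=\Big(p_k,\ u_kG_k,\ (-1)^k\frac{v_kG_k}{\varepsilon}\Big). \tag{19}$$

The bounded sequence $u_k$ will be chosen below, independently of $\varepsilon$ and $m$. The number $v_k$ is determined by

$$\bar g_k^Td_k=e_k\Big(\frac1{\alpha_k}-1\Big). \tag{20}$$

By (10) and (17), this gives $v_k=v_k^0+O(\varepsilon)$, where $v_k^0=1-1/a_k-u_k$.

We call $(x_k,f_k,g_k)$ and $(\bar x_k,\bar f_k,\bar g_k)$ the *samples of index $k$*. A function *interpolates* a sample if it has the indicated value and gradient at the indicated point.

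LEMMA 5. *Let $\varepsilon$ be sufficiently small. If $f$ interpolates all samples of index at most $N$, then L-BFGS-B started at $x_0$ generates $x_1,\dots,x_N$. In each of these iterations, the unit step increases $f$ and the second trial is accepted.*

*Proof.* Suppose that the algorithm has generated $x_0,\dots,x_k$, with $k<N$. Its direction is $d_k$ by Lemma 4. Since $\|d_0\|\le1$, the first trial point is always $\bar x_k$. We have $\bar f_k>f_k$ because $\alpha_k<\frac12$.

By (18) and (20), the values and slopes of $\phi$ at $0$ and $1$ are those of

$$f_k-e_k\alpha+\frac{e_k\alpha^2}{2\alpha_k}.$$

The second trial is therefore $\alpha_k$. Finally, (17) and (18) give

$$\phi(0)-\phi(\alpha_k)=\Big(\frac{1+\eta}2+O(\varepsilon^2)\Big)\alpha_ke_k,\qquad |\phi'(\alpha_k)|=(\eta+O(\varepsilon^2))e_k .$$

Since $0<\eta\le\frac89<0.9$, this trial is accepted. □

We must now show that the samples are compatible with convexity. For two samples $\sigma=(z,F,g)$ and $\sigma'=(z',F',g')$, define the *gap*

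$$E(\sigma,\sigma')=F-F'-g'^T(z-z').$$

LEMMA 6. *The numbers $u_k$, and $K$ in case* (b), *can be chosen so that, for some $c>0$ and all sufficiently small $\varepsilon$,*

$$E(\sigma,\sigma')\ge c\,G_kh_k \tag{21}$$

*whenever $\sigma\ne\sigma'$ and $k$ is the smaller of their indices.*

*Proof.* We first remove $\varepsilon$ from the problem. Put

$$Z_k=(t_k,\omega_k),\qquad \bar Z_k=Z_k-\frac{h_k}{a_k}(1,(-1)^k),\qquad \bar f_k^0=f_k+\frac{G_kh_k}{a_k}\Big(\frac1{2a_k}-1\Big).$$

Consider the *planar samples*

$$\big(Z_k,\ f_k,\ (G_k,0)\big),\qquad \big(\bar Z_k,\ \bar f_k^0,\ G_k(u_k,(-1)^kv_k^0)\big), \tag{22}$$

and denote their gaps by $E^0$.

Compare a sample of index $i$, written in the coordinates $(r,t,w/\varepsilon)$, with its planar counterpart. The last two coordinates of the point differ from the planar ones by $O(\varepsilon)h_i$, and the values differ by $O(\varepsilon)G_ih_i$. The $t$-components of the gradients agree, and their last components differ by $O(\varepsilon)G_i$. The planar gradient is $O(G_i)$, and the last coordinate of the planar point is $O(h_i)$. Finally, $0\le r\le\varepsilon^2G_ih_i$, and the $r$-component of the gradient lies in $[1,2]$. These facts and (6) yield

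$$E=E^0+O(\varepsilon)G_kh_k .$$

It therefore suffices to prove (21) for $E^0$.

*Case* (a). Increasing the index by two multiplies the planar points by $\eta^2$ and the values by $\eta^4$. Fix $k$, and write $a=a_k$ and $e=G_kh_k/a$. Then

$$f_k\ge\frac{17}{18}\,\frac{G_kh_k}{1-\eta^4}>2ea .$$

Put

$$\pi(s)=\pi_0+\frac{e(s-a)^2}{2a},\qquad \pi_0=f_k-\tfrac12ea>\tfrac32ea .$$

We have $\pi(1)=\bar f_k^0$. Moreover, $\pi'(1)$ is the directional derivative that (22) prescribes at $\bar Z_k$ along $\bar Z_k-Z_k$, whatever the value of $u_k$.

Since $|\omega_k|<t_k$, the vectors $Z_k$ and $\bar Z_k-Z_k$ are independent. There is thus a unique linear form $\lambda_k$ on $\mathbf R^2$ such that

$$\lambda_k\big(Z_k+s(\bar Z_k-Z_k)\big)=\frac{\pi_0+e(1-a)(s-a)/(2a)}{\sqrt{\pi(1)}}. \tag{23}$$

The right side is the tangent to $\sqrt\pi$ at $s=1$. Hence $\lambda_k^2$ has the prescribed value and directional derivative at $\bar Z_k$, and we choose $u_k$ so that it has the prescribed gradient. By the scaling noted above, $\lambda_{k+2}=\lambda_k$ and $u_{k+2}=u_k$.

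The point $Z_{k+1}$ corresponds to $s=a$. Let $\kappa=e(1-a)^2/(2a)$, so that $\pi(1)=\pi_0+\kappa$. Since $a\le\frac49$,

$$\frac{ea}{\pi_0}+\frac{ea}{\kappa}<\frac23+\frac{32}{25}<2 .$$

Therefore

$$\lambda_k(Z_{k+1})^2=\pi_0-\Big(\frac1{\pi_0}+\frac1\kappa\Big)^{-1}<\pi_0-\frac{ea}2=f_k-G_kh_k<f_{k+1}.$$

As (23) increases with $s$, we have

$$\lambda_k(Z_k)<\lambda_k(Z_{k+1}),\qquad 0<\lambda_k(Z_{k+1})<\sqrt{f_{k+1}}<\sqrt{f_k}. \tag{24}$$

By scaling, $\lambda_k(Z_i)<\sqrt{f_i}$ for all $i$ and $k$. Furthermore, (24) gives

$$\lambda_{k+1}(Z_k)=\eta^{-2}\lambda_{k+1}(Z_{k+2})>\lambda_{k+1}(Z_{k+1}).$$

Thus $\lambda_{k+1}$ decreases from $Z_k$ to $\bar Z_k$, and so $\lambda_{k+1}(\bar Z_k)<\sqrt{f_k}<(\bar f_k^0)^{1/2}$.

Let $F_0(t)$ vanish for $t\le0$, and let its derivative on $(0,t_0]$ be the piecewise linear interpolant of the points $(t_k,G_k)$. Then $F_0$ is convex and nondecreasing, and is strictly convex on $[0,t_0]$. By (18), $F_0(t_k)=f_k$. Its value at the first coordinate of $\bar Z_k$ is at most $f_k<\bar f_k^0$.

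We have shown that each planar sample is interpolated by one of the three convex functions

$$F_0(t),\qquad \max(\lambda_0,0)^2,\qquad \max(\lambda_1,0)^2,$$

and that the other two are strictly smaller at that point. It follows that $E^0>0$ for two samples belonging to different functions. The same holds for distinct samples belonging to the same function, because that function is strictly convex in a linear form which takes distinct positive values at the two points.

Both gaps between a planar sample and the zero sample $(0,0,0)$ are also positive. One is the value of the sample, and the other is positive by the same strict convexity.

By scaling, we may assume that the smaller index is $0$ or $1$. As the other index tends to infinity, the gap tends to a gap with the zero sample. The infimum of all these gaps is therefore positive, which proves (21).

*Case* (b). Take $u_k=\frac32$. Let $\sigma$ and $\sigma'$ have indices $i$ and $j$, respectively.

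We begin with distant indices. In this paragraph, $C$ denotes constants independent of $K$. A planar sample of index $i$ has its value between $\frac78G_ih_i$ and $CG_ih_i$, and its point within $Ch_i$ of $(t_i,0)$. Its gradient has norm at most $CG_i$ and first component at least $G_i$. Hence

$$E^0\ge\big(\tfrac78-C(j-i+1)\eta^{j-i}\big)G_ih_i\quad(j>i),$$

$$E^0\ge G_j(t_j-t_i)-CG_jh_j\quad(i>j).$$

Fix an integer $J$ so large that the first bracket exceeds $\frac12$ for $j-i>J$, and that $J/2-C\ge1$. Take $K$ so large that $h_{j+J}\ge h_j/2$ for all $j$. Then (21) holds for $E^0$ whenever $|i-j|>J$.

Now let $n=i-j$ with $|n|\le J$. As $K\to\infty$, uniformly in $j$,

$$\frac{h_{j+n}}{h_j}\to1,\qquad a_j\to\frac13,\qquad v_j^0\to-\frac72,$$

$$\frac{f_j}{G_jh_j}\to\frac72,\qquad \frac{\bar f_j^0}{G_jh_j}\to5,\qquad \frac{(-1)^j\omega_j}{h_j}\to\frac12 .$$

For the last limit, put $S_j=(-1)^j\omega_j$. Then $S_j+S_{j+1}=h_j$, and convexity of the sequence $h_j$ gives $0\le S_j-S_{j+1}\le h_j-h_{j+1}$.

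In the coordinates $((t-t_j)/h_j,\ (-1)^j\omega/h_j)$, the points $Z_i$ and $\bar Z_i$ thus tend to $(-n,\frac12(-1)^n)$ and $(-n-3,-\frac52(-1)^n)$. The gradients at $Z_j$ and $\bar Z_j$, normalized accordingly, tend to $(1,0)$ and $(\frac32,-\frac72)$. The limit of $E^0/(G_jh_j)$ is therefore bounded below as follows.

| Point of $\sigma$ | Point of $\sigma'$ | Lower bound | Which is at least |
|---|---|---|---|
| $Z_i$, $n\ne0$ | $Z_j$ | $\frac72(\eta^n-1)+n$ | $1/8$ |
| $\bar Z_i$ | $Z_j$ | $5\eta^n+n-\frac12$ | $3$ |
| $\bar Z_i$, $n\ne0$ | $\bar Z_j$ | $5(\eta^n-1)+\frac32n$ | $1/6$ |
| $Z_i$ | $\bar Z_j$ | $\frac72\eta^n+\frac32n-\frac52$ | $2/3$ |

All four expressions are convex in $n$. The first and third vanish at $n=0$, so it suffices to check them at $n=\pm1$. The second exceeds the first by more than $3$. The fourth takes the values $\frac{13}{18},\frac23,1$ at $n=-2,-1,0$.

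For $K$ large, it follows that

$$E^0\ge\frac{G_jh_j}{10}\ge\frac{\eta^J}{20}\,G_kh_k .$$

We fix such a $K$. □

**4. The objective function.** Fix $\varepsilon\le\frac14$ so small that Lemmas 4–6 hold. From now on, constants may depend on $\varepsilon$ and $K$. By (9), $p_k$ has a limit $p_*\in[1,2]$, and $|p_k-p_*|\le9G_k$. The samples converge to

$$\sigma_*=\big(0,\ 0,\ (p_*,0,0)\big).$$

Inequality (21) remains valid when one of the samples is $\sigma_*$, regarded as having infinite index. Since the gaps are positive in both orders, all the sample points are distinct.

For case (a) we use the following theorem of Azagra, Le Gruyer, and Mudarra [1]; see also [15] for finite sets.

*If an arbitrary family of samples in $\mathbf R^n$ satisfies*

$$E(\sigma,\sigma')\ge\frac1{2M}\|g-g'\|^2 \tag{25}$$

*for all pairs, then it is interpolated by a convex function on $\mathbf R^n$ with $M$-Lipschitz gradient.*

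For case (b) we need the following lemma.

LEMMA 7. *For $n\ge1$, let $z_n\in\mathbf R^3$, let $A_n$ be an affine function, and let $\delta_n>0$, with $R_n=\sum_{l\ge n}\delta_l<\infty$. Assume that*

$$\sum_n\big(|A_n(0)|+\|\nabla A_n\|\big)\delta_n^{-q}<\infty\quad\text{for every }q\ge0, \tag{26}$$

*and that, whenever $\|x-z_n\|\le2R_n$,*

$$A_n(x)\ge0,\qquad A_n(x)\ge A_l(x)+R_l\|\nabla A_l\|\quad(l\ne n). \tag{27}$$

*Then there is a nonnegative convex $C^\infty$ function $\Phi$ that equals $A_n$ near $z_n$ for every $n$.*

*Proof.* Fix an even, nonnegative $C^\infty$ mollifier supported in the unit ball, and let $\chi_n$ be its rescaling to radius $\delta_n$. Define

$$\Phi_0=0,\qquad \Phi_n=\max(\Phi_{n-1},A_n)*\chi_n .$$

These functions are convex and nonnegative. By induction,

$$\Phi_n\le\max\Big(0,\ \max_{l\le n}\big[A_l+(\delta_l+\dots+\delta_n)\|\nabla A_l\|\big]\Big).$$

Hence (27) gives $\Phi_{n-1}\le A_n$ on the ball of radius $2R_n$ about $z_n$. Convolution with an even mollifier preserves affine functions. Using (27) again, we find by induction on $l\ge n$ that $\Phi_l=A_n$ on the concentric ball of radius $2R_n-(\delta_n+\dots+\delta_l)\ge R_n$.

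Put $U_l=\max(A_l-\Phi_{l-1},0)$. Then $0\le U_l\le|A_l|$ and

$$\Phi_n=\sum_{l\le n}U_l*\chi_l*\dots*\chi_n .$$

Differentiating the factor $\chi_l$ in each term, we bound the derivatives of order $q$ of $\Phi_n$ on the ball $\|x\|\le R$ by

$$C_q\sum_l\delta_l^{-q}\max_{\|x\|\le R+R_1}|A_l(x)|.$$

This is finite by (26), and is independent of $n$. By the Arzelà–Ascoli theorem, a subsequence of $\{\Phi_n\}$ converges locally uniformly with all its derivatives. Its limit has the required properties. □

*Proof of Theorem* 2. It suffices to interpolate all the samples by a function of the stated class. Indeed, continuity then gives $\nabla f(0)=(p_*,0,0)$, so the origin is the unique solution of (3). Assertions (i)–(iv) follow from Lemmas 4 and 5 and from $G_k/h_k\le9$.

In case (a), two samples with smaller index $k$ satisfy $\|z-z'\|+\|g-g'\|\le C\eta^k$, whereas $G_kh_k\ge\eta^{2k}/729$. Thus (21) gives, for some $\mu\in(0,1]$,

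$$E(\sigma,\sigma')\ge\mu\big(\|z-z'\|^2+\|g-g'\|^2\big).$$

Subtract the value and gradient of $\frac\mu2\|x\|^2$ from every sample. The new gaps $\tilde E$ and gradients $\tilde g=g-\mu z$ satisfy

$$\tilde E\ge\frac\mu2\big(\|z-z'\|^2+\|g-g'\|^2\big)\ge\frac\mu4\|\tilde g-\tilde g'\|^2 . \tag{28}$$

The interpolation theorem applies. Adding $\frac\mu2\|x\|^2$ to the interpolant gives $f$.

In case (b), put

$$\Psi(x)=p_*r+\zeta\int_0^{\|x\|^2}e^{-1/u}\,du,\qquad \zeta>0 .$$

This function is strictly convex, $C^\infty$, and coercive. A sample point of index $i$ has norm at most $C/(i+1)$. At that point, the second term of $\Psi$ and its gradient are therefore bounded by a constant times $\zeta\exp(-(i+1)^2/C^2)$, and hence by a constant times $\zeta G_ih_i$.

List the sample points as $z_1,z_2,\dots$ in the order $x_0,\bar x_0,x_1,\bar x_1,\dots$. Let $A_n$ be the affine function for which $\Psi+A_n$ interpolates the $n$th sample. Suppose that the $n$th and $l$th samples have indices $i$ and $j$, with $l\ne n$, and put $k=\min(i,j)$. If $\zeta$ is small, then (9), (18), (19), and (21) give

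$$A_n(z_n)\ge\tfrac12G_ih_i,\qquad A_n(z_n)-A_l(z_n)\ge\tfrac c2G_kh_k,\qquad |A_n(0)|+\|\nabla A_n\|\le CG_i . \tag{29}$$

Take $\delta_n=\delta n^{-3}$. Condition (26) holds because $G_i$ decreases geometrically. By (5), $R_n\le C\delta h_i$, so that

$$2R_n\|\nabla A_n\|\le C\delta G_ih_i,\qquad (2R_n+R_l)\|\nabla A_l\|\le C\delta G_kh_k .$$

Thus (29) implies (27) when $\delta$ is small. Lemma 7 provides $\Phi$, and $f=\Psi+\Phi$ is the required function. □

*Proof of Theorem* 3. Take the modified samples of case (a), and retain only $\sigma_*$ and those of index at most $N$. By (28), any two distinct retained samples satisfy (25) strictly with $M=4/\mu$.

Replace each of them by all the samples of its affine function on a small ball about its point. Condition (25) holds trivially within each ball. It holds between different balls by continuity, if their common radius is small enough.

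Apply the interpolation theorem, and convolve the result with an even, nonnegative mollifier of smaller radius. This gives a convex $C^\infty$ function with $M$-Lipschitz gradient that still interpolates the retained samples. After adding $\frac\mu2\|x\|^2$, we obtain $f$ with $\mu I\preceq\nabla^2f\preceq LI$, where $L=\mu+4/\mu$, and with $\nabla f(0)=(p_*,0,0)$. None of $\mu$, $L$, and $x_0$ depends on $N$. Lemma 5 completes the proof. □

The failure extends to any number $\nu$ of bounds. Let $b=(1,\dots,1)/\sqrt\nu$, and minimize

$$f(b^T\xi,t,w)+\tfrac12\|\xi-(b^T\xi)b\|^2\quad\text{subject to}\quad \xi\ge0,$$

starting from $(r_0b,t_0,\varepsilon\omega_0)$. The gradients and projected paths stay in the subspace where $\xi$ is a multiple of $b$. The matrices leave that subspace invariant and act on it as before. Hence $\xi_k=r_kb$. All $\nu$ bounds have positive multipliers, and none is active at any iterate.

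The functions constructed here depend on $m$, and the starting point is specially chosen. We have not determined whether identification can fail forever when $f$ is both strongly convex and $C^2$. For that class, Theorem 3 shows only that the delay can be arbitrarily long.

**5. A remedy.** Identification can be recovered by trying to impose (1) at the accepted point. Let $x_k^+$ be the point returned by the line search, with $f(x_k^+)\le f(x_k)$. Obtain $\hat x_k$ from $x_k^+$ by making the bounds in $I(x_k^C)$ active. Set $x_{k+1}=\hat x_k$ if $f(\hat x_k)\le f(x_k^+)$, and $x_{k+1}=x_k^+$ otherwise. This requires at most one additional evaluation of $f$ and its gradient.

PROPOSITION 8. *Let $f$ be strongly convex with Lipschitz gradient. If the modified iterates converge to the solution $x_*$, and strict complementarity holds there, then $I(x_k)=I(x_*)$ for all large $k$.*

*Proof.* The pairs $(s_k,y_k)/\|s_k\|$ lie in a compact set on which $y^Ts>0$. Hence the eigenvalues of $B_k$ lie between positive constants. Put $s=x_k^C-x_k$ and $g_*=\nabla f(x_*)$. Since $Q_k(x_k^C)\le Q_k(x_k)$ and $g_*^T(x_k^C-x_*)\ge0$, there is a constant $c_0>0$ such that

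$$c_0\|s\|^2\le-g_k^Ts\le\|g_k-g_*\|\|s\|+g_*^T(x_k-x_*).$$

Thus $x_k^C\to x_*$. Together with Lemma 1, this gives $I(x_k^C)=I(x_*)$ for large $k$.

Strong convexity and $f(x_k^+)\le f(x_k)$ imply that $x_k^+\to x_*$, and then $\hat x_k\to x_*$. For large $k$, on the segment from $x_k^+$ to $\hat x_k$, the partial derivatives with respect to the variables that move have the same signs as at $x_*$. Hence $f(\hat x_k)\le f(x_k^+)$, so that $x_{k+1}=\hat x_k$ and $I(x_{k+1})=I(x_*)$. □

**6. Acknowledgments.** The question studied here is suggested by the gap in [6] that, as reported in [7], was noticed by Moré and Toraldo. Prescribing a run of an algorithm and then interpolating an objective is an established technique; see [8] for BFGS, and [2] and [15] for convex problems.

## REFERENCES

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018), pp. 3003–3032.

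[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Programming, 195 (2022), pp. 553–603.

[3] J. V. Burke and J. J. Moré, *Exposing constraints*, SIAM J. Optim., 4 (1994), pp. 573–595.

[4] J. V. Burke, J. J. Moré, and G. Toraldo, *Convergence properties of trust region methods for linear and convex constraints*, Math. Programming, 47 (1990), pp. 305–336.

[5] R. H. Byrd, P. Lu, J. Nocedal, and C. Zhu, *A limited memory algorithm for bound constrained optimization*, SIAM J. Sci. Comput., 16 (1995), pp. 1190–1208.

[6] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Global convergence of a class of trust region algorithms for optimization with simple bounds*, SIAM J. Numer. Anal., 25 (1988), pp. 433–460.

[7] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *Correction to the paper on global convergence of a class of trust region algorithms for optimization with simple bounds*, SIAM J. Numer. Anal., 26 (1989), pp. 764–767.

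[8] Y.-H. Dai, *Convergence properties of the BFGS algorithm*, SIAM J. Optim., 13 (2002), pp. 693–701.

[9] R. Diao, *Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants*, arXiv:2609.09686, 2026.

[10] C.-P. Lee, *Accelerating inexact successive quadratic approximation for regularized optimization through manifold identification*, Math. Programming, 201 (2023), pp. 599–633.

[11] C.-J. Lin and J. J. Moré, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999), pp. 1100–1127.

[12] J. L. Morales and J. Nocedal, *Remark on "Algorithm 778: L-BFGS-B: Fortran subroutines for large-scale bound constrained optimization"*, ACM Trans. Math. Software, 38 (2011), article 7.

[13] J. J. Moré and D. J. Thuente, *Line search algorithms with guaranteed sufficient decrease*, ACM Trans. Math. Software, 20 (1994), pp. 286–307.

[14] J. Nutini, M. Schmidt, and W. Hare, *"Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?*, Optim. Lett., 13 (2019), pp. 645–655.

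[15] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Programming, 161 (2017), pp. 307–345.

[16] L. Xu and J. V. Burke, *ASTRAL: An active set $\ell_\infty$-trust-region algorithm for box constrained optimization*, preprint, Department of Mathematics, University of Washington, Seattle, 2007.

[17] C. Zhu, R. H. Byrd, P. Lu, and J. Nocedal, *Algorithm 778: L-BFGS-B: Fortran subroutines for large-scale bound-constrained optimization*, ACM Trans. Math. Software, 23 (1997), pp. 550–560.
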